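# Invariant Losses for Regression Analysis in Locally Compact Groups

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine the locally compact groups that carry a left invariant loss under which every compactly supported probability has exactly one optimal estimate. They are the contractible groups, and the same criterion holds for homogeneous spaces with compact stabilizers. No curvature condition is needed, and at short range the loss can be made equal to any invariant squared Riemannian distance. It also yields a convex, invariant set of surrogate costs. The geometry of the group does restrict the growth of such a loss. On a nilpotent group of step $k$ it can be comparable to the $p$-th power of the distance exactly when $p\ge k$. On the group Sol it must grow exponentially if it is symmetric.

## 1 Introduction

We ask which groups have a counterpart of mean square loss. This section explains the question, section 2 fixes the terminology, and section 3 proves an existence theorem and a growth inequality. Section 4 constructs surrogate costs. Sections 5 and 6 determine how fast the loss must grow on two families of groups.

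Hantler [9] treats regression analysis on a compact, convex subset of $\mathbb{R}^n$ by minimizing surrogate costs, and ends by suggesting an extension to compact, convex subsets of locally compact groups. A group, however, comes with neither convex sets nor a loss. In $\mathbb{R}^n$, mean square loss is translation invariant and singles out one estimate, the mean, for each distribution. On which groups is there a loss with these two properties?

The classical sufficient condition, due to Cartan, is that the space be a simply connected manifold of nonpositive curvature. The squared distance is then such a loss. Without this condition, the uniqueness theorems of Karcher [13] and Kendall [14] apply to distributions in sufficiently small balls, and the surrogate method of Rudi, Ciliberto, Marconi and Rosasco [16] is likewise set on a compact, geodesically convex subset. Nonpositive curvature is a severe restriction. A group with such a left invariant metric is solvable, and the metric is flat if the group is unimodular [2]. This excludes every nonabelian nilpotent group, Sol, and the universal cover $\widetilde{SL}_2(\mathbb{R})$. Nor can one always find coordinates in which left translations are affine, even on a nilpotent group [4].

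Another approach dispenses with the loss. Buser and Karcher [6] define a mean $x$ by the equation $\int\log(x^{-1}y)\,d\mu(y)=0$, which they solve uniquely for compactly supported $\mu$ on simply connected nilpotent groups. Clausel et al. [7] remove the support condition on free nilpotent groups, under a moment hypothesis. They note that the Riemannian argument identifying this mean with the minimizer of an expected loss does not apply there.

We show that the only obstruction is topological. As in [13, 14], uniqueness comes from convexity along geodesics, but the geodesics belong to a connection which we construct together with the loss. We then show that uniqueness alone forces a form of convexity on any loss, and use this to bound its growth from below.

Two cases are worth keeping in mind. The Heisenberg group has a loss of quadratic growth with unique optimal estimates. Sol also has a symmetric loss with unique optimal estimates, but none of polynomial growth.

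## 2 Notation and Assumptions

Throughout, $G$ is a second countable locally compact group with identity component $G^0$, $K$ is a compact subgroup, and $\mathcal{Y}=G/K$, with base point $o$. Regression in the group itself is the case of trivial $K$.

A *loss* is a continuous function $L:\mathcal{Y}\times\mathcal{Y}\to[0,\infty)$ which vanishes exactly on the diagonal, satisfies $L(gx,gy)=L(x,y)$ for $g\in G$, and has compact *balls* $\{x:L(x,y)\le r\}$. It is *symmetric* if $L(x,y)=L(y,x)$. Let $\mathcal{M}$ be the set of compactly supported Borel probabilities on $\mathcal{Y}$, and put

$$L_\mu(x)=\int L(x,y)\,d\mu(y).$$

By Fatou's lemma $L_\mu$ has compact sublevel sets, so it attains its minimum. We call $L$ *determinate* if the minimizer is unique for every $\mu\in\mathcal{M}$, and then denote it by $\mathcal{T}^*\mu$. The map $\mathcal{T}^*$ commutes with $G$, and $\mathcal{T}^*\delta_y=y$. It is continuous on the simplex of probabilities on any finite set, because the minimizers are unique and stay in a finite union of balls.

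A *character* is a continuous homomorphism $G\to\mathbb{R}$. It vanishes on $K$, so it is also a function on $\mathcal{Y}$. When $G$ is a Lie group, a *convex pair* consists of an invariant torsion free connection on $\mathcal{Y}$ and a smooth loss $L$ such that:

- any two points are joined by exactly one geodesic $\gamma:[0,1]\to\mathcal{Y}$;
- $\frac{d^2}{dt^2}L(\gamma(t),y)>0$ for every $y$ and every nonconstant geodesic $\gamma$;
- every character is affine along geodesics.

The last condition serves only to carry an induction. The first two give $L_\mu$ a unique minimizer for every Borel probability $\mu$ with $L_\mu\not\equiv\infty$. In particular, $L$ is determinate.

We use the following known results.

**(A)** Suppose $G/G^0$ is compact. Then $G$ has a compact normal subgroup whose quotient is a Lie group with finitely many components, and every compact subgroup of $G$ lies in a maximal one [15]. The space $G/K$ is contractible if and only if $K$ is maximal, and it is then homeomorphic to some $\mathbb{R}^n$ [1].

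**(B)** Suppose $G$ is a Lie group with finitely many components and $K$ is maximal compact. If $N$ is a closed connected normal subgroup, then $KN/N$ is maximal compact in $G/N$. If $G^0$ is trivial or is semisimple with finite center, then $G/K$ has an invariant Riemannian metric of nonpositive curvature. See [12, Chapter XV] and [11].

**(C)** A continuous map from a simplex of dimension at least $n+1$ to $\mathbb{R}^n$ takes the same value at two points lying in disjoint faces [3].

## 3 Main Results

We build the loss by adjoining one abelian normal subgroup at a time. The first lemma supplies that step.

**Lemma 1.** *Let $G$ be a Lie group and $V\cong\mathbb{R}^m$, $m\ge1$, a closed normal subgroup. Assume that $m=1$ or that every character vanishes on $V$. If $\bar{\mathcal{Y}}=G/KV$ has a convex pair $(\bar\nabla,\bar L)$ for $G/V$, then $\mathcal{Y}$ has a convex pair.*

*Let $\rho$ be the action of $G$ on $V$ by conjugation, and $\sigma=\frac1m\log|\det\rho|$. If $\bar L$ is symmetric and $e^{-\sigma}\rho$ preserves an inner product, then the new loss can be taken symmetric.*

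*Proof.* The group $V$ acts freely and properly on $\mathcal{Y}$. Write this action as $x+v$ and the projection to $\bar{\mathcal{Y}}$ as $x\mapsto\bar x$, so that $g(x+v)=gx+\rho(g)v$. We first find a smooth $z:\mathcal{Y}\times\mathcal{Y}\to V$ with

$$z(gx,gy)=\rho(g)z(x,y),\qquad z(x+v,y)=z(x,y)+v,\qquad z(y,x)=-z(x,y).\tag{1}$$

A principal bundle whose group is a vector space has a smooth section. Hence there is a smooth $\zeta_0:\mathcal{Y}\to V$ with $\zeta_0(x+v)=\zeta_0(x)+v$. Replacing it by $\int_K\rho(k)^{-1}\zeta_0(kx)\,dk$, we may assume that it commutes with $K$. Then

$$z_0(x,go)=\rho(g)\zeta_0(g^{-1}x)$$

is well defined and satisfies the first two identities in (1). Since $\rho$ is trivial on $V$, these imply $z_0(x,y+v)=z_0(x,y)-v$. So $z(x,y)=\frac12(z_0(x,y)-z_0(y,x))$ satisfies all three.

In the exceptional case where a character $\chi_0$ is nonzero on $V$, we make a particular choice. Here $\chi_0$ identifies $V$ with $\mathbb{R}$, $\rho$ is trivial, and we take $z(x,y)=\chi_0(x)-\chi_0(y)$.

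Next we define the connection. Let $\theta$ be the $V$ valued one-form whose value at $x$ is the differential of $z(\cdot,x)$ at $x$. Then $g^*\theta=\rho(g)\theta$. With $\zeta=z(\cdot,o)$, the map $x\mapsto(\bar x,\zeta(x))$ identifies $\mathcal{Y}$ with $\bar{\mathcal{Y}}\times V$. The form $d\zeta-\theta$ is $V$ invariant and vanishes along the fibers, so it comes from a form $\beta$ on $\bar{\mathcal{Y}}$. Notice also that $\sigma$ is a character of $G/V$.

Declare $\gamma$ to be a geodesic when $\bar\gamma$ is one and $e^{-\sigma(\gamma)}\theta(\gamma')$ is a constant $w\in V$. This condition is $G$ invariant. In coordinates it reads

$$\zeta'=\beta(\bar\gamma')+e^{\sigma}w,\tag{2}$$

or, eliminating $w$,

$$\zeta''-\sigma'\zeta'=(\bar\nabla\beta)(\bar\gamma',\bar\gamma')-d\sigma(\bar\gamma')\,\beta(\bar\gamma').\tag{3}$$

The acceleration is a quadratic form in the velocity, so these curves are the geodesics of a unique torsion free connection, which is invariant.

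Given two endpoints, $\bar\gamma$ is determined. Then (2) determines $w$, because $\int_0^1e^\sigma dt>0$. Characters which vanish on $V$ are affine along $\gamma$ by hypothesis. In the exceptional case $\theta=d\chi_0$ and $\sigma=0$, so $\chi_0$ is affine too, and every character is a multiple of $\chi_0$ plus one which vanishes on $V$.

It remains to define the loss. Give $V$ a $K$ invariant inner product, using the one in the statement when it exists, and put

$$q(x,go)=e^{\sigma(g)-\sigma(x)}\,|\rho(g)^{-1}z(x,go)|^2,\qquad L(x,y)=\Psi(\bar L(\bar x,\bar y))+\sqrt{1+q(x,y)}-1.$$

Here $\Psi$ is a smooth convex function on $[0,\infty)$, to be chosen, with $\Psi(0)=0$ and $\Psi'>0$. The function $L$ is smooth and invariant, and the coordinates $(\bar x,\zeta)$ show that it is a loss. If $e^{-\sigma}\rho$ preserves the inner product, then $q(x,y)=e^{-\sigma(x)-\sigma(y)}|z(x,y)|^2$, which is symmetric.

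By invariance, it is enough to check convexity for $y=o$. Along a geodesic, $q=|A|^2$ with $A=e^{-\sigma/2}\zeta$. Since $\sigma''=0$, equation (3) gives

$$A''=\tfrac14(\sigma')^2A+B(\bar\gamma'),$$

where $B$ is a smooth $V$ valued quadratic form on the tangent bundle of $\bar{\mathcal{Y}}$. The essential point is that $B$ does not depend on $\zeta$. For $f=\sqrt{1+|A|^2}$ we obtain

$$f''=\frac{|A'|^2+\langle A,A''\rangle}{f}-\frac{\langle A,A'\rangle^2}{f^3}\ \ge\ \frac{|A'|^2}{f^3}-|B(\bar\gamma')|.$$

Let $Q$ be the Hessian of $\bar L(\cdot,\bar o)$. It is positive definite and the balls of $\bar L$ are compact. We can therefore choose $\Psi'$ increasing so fast that

$$\Psi'(\bar L(\bar x,\bar o))\,Q(\xi)>|B(\xi)|$$

for every $\bar x$ and every nonzero tangent vector $\xi$ at $\bar x$. Then $L''>0$ whenever $\bar\gamma'\ne0$. If $\bar\gamma'=0$ and $\gamma'\neq0$, then $A'=e^{-\sigma/2}\zeta'\ne0$, and again $L''>0$. □

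**Theorem 1.** *The space $\mathcal{Y}$ has a determinate loss if and only if it is contractible.*

*In that case $G$ acts through a Lie group, and for every invariant Riemannian distance $d$ there are a convex pair and an $r>0$ such that $L(x,y)=d(x,y)^2$ whenever $d(x,y)\le r$. The loss can also be taken symmetric if $G$ is a connected Lie group which is either semisimple or compact modulo its solvable radical.*

*Proof.* Observe first that if $\mathcal{Y}$ is connected, then $G/G^0$ is compact. Indeed, $G/G^0K$ is then both connected and totally disconnected, so it is a point.

Suppose $L$ is determinate. The path $t\mapsto\mathcal{T}^*((1-t)\delta_x+t\delta_y)$ joins $x$ to $y$, so (A) applies. We now use Cartan's fixed point argument. A maximal compact subgroup $K_1$ preserves some $\mu\in\mathcal{M}$, and therefore fixes the point $\mathcal{T}^*\mu=go$. Thus $K_1\subset gKg^{-1}$, and equality holds by maximality. So $K$ is maximal and $\mathcal{Y}$ is contractible.

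Conversely, suppose $\mathcal{Y}$ is contractible. By (A), $K$ is maximal, so it contains every compact normal subgroup. We may thus assume that $G$ is a Lie group with finitely many components.

We begin with the case where $G^0$ is semisimple or trivial, so that $G$ has no nonzero character. If the center $Z$ of $G^0$ is finite, the Riemannian connection and squared distance from (B) form a convex pair.

If $Z$ is infinite, it is still finitely generated, so for some $j$ its $j$-th powers form a subgroup $\Gamma\cong\mathbb{Z}^m$ of finite index. This subgroup is normal in $G$. Put $V=\Gamma\otimes\mathbb{R}$ and

$$H=(V\rtimes G)/\{(-\gamma,\gamma):\gamma\in\Gamma\}.$$

Both $V$ and $G$ embed as closed subgroups of $H$. The quotient $H/V=G/\Gamma$ has semisimple identity component with finite center. Also $G^0$ is normal in $H$, with compact quotient $(V/\Gamma)\rtimes(G/G^0)$, so $H$ has no nonzero character.

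Let $K_1\supset K$ be maximal compact in $H$. By (B) and Lemma 1, $H/K_1$ has a convex pair. By (B) again $G^0K_1=H$, and $G\cap K_1=K$ by maximality. Hence $H/K_1=\mathcal{Y}$. If $G$ is connected, then $H$ acts trivially on $V$, and the loss is symmetric.

In general we use induction on $\dim G$. If $G$ has a compact normal subgroup of positive dimension, we divide by it. Suppose it has none and that its solvable radical $R$ is nontrivial. The closure of the last nontrivial derived subgroup of $R$ is connected, abelian and normal in $G$. Its maximal torus is normal in $G$, hence trivial, so it is a vector group. Let $V$ be a minimal nonzero invariant subspace. The kernel of a character meets $V$ in an invariant subspace, so either every character vanishes on $V$ or $\dim V=1$. Now (B), the induction hypothesis and Lemma 1 give a convex pair.

Suppose in addition that $G$ is connected and $G/R$ is compact. These properties pass to quotients. By Lie's theorem $R$ has a nonzero common eigenspace $W\subset V\otimes\mathbb{C}$. The connected group $G$ permutes the finitely many such eigenspaces, so it preserves $W$, and minimality gives $W+\overline W=V\otimes\mathbb{C}$. Each $g\in R$ is therefore diagonal in one fixed basis, with all eigenvalues of modulus $e^{\sigma(g)}$. So $e^{-\sigma}\rho$ is bounded on $R$, hence on $G$, and preserves an inner product. Lemma 1 then preserves symmetry at every step.

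Finally we alter $L$ near the diagonal. Since $d(\cdot,y)^2$ has a nondegenerate minimum at $y$, there is an $r_0>0$ such that it is smooth, with positive definite Hessian for our connection, where $d\le r_0$. Choose $\Lambda>0$ with $\Lambda L\ge r_0^2+3$ where $d\ge r_0/2$. Let

$$M(a,b)=\tfrac12\big(a+b+\psi(a-b)\big),$$

where $\psi$ is smooth and convex and $\psi(t)=|t|$ for $|t|\ge1$. Then $M$ is convex, its partial derivatives are nonnegative with sum 1, and $M(a,b)\ge\max(a,b)$, with equality when $|a-b|\ge1$.

Use $M(d^2,\Lambda L-2)$ where $d\le r_0$ and $\Lambda L-2$ where $d\ge r_0/2$. The two definitions agree on the overlap. The result is a smooth loss with positive definite Hessian, equal to $d^2$ near the diagonal, and symmetric if $L$ is. □

The resulting $\mathcal{T}^*$ extends the Riemannian mean. If $\mu$ is supported within distance $r/4$ of a point, every minimizer of $\int d(\cdot,y)^2d\mu(y)$ lies within $r/2$ of that point. It is then a local minimizer of $L_\mu$, so it equals $\mathcal{T}^*\mu$.

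We turn to properties shared by all determinate losses, smooth or not. By Theorem 1 and (A), $\mathcal{Y}$ is then homeomorphic to $\mathbb{R}^n$ for some $n$. The next lemma combines a standard minimax argument with Radon's proof of Helly's theorem.

**Lemma 2.** *Let $L$ be determinate.*

*(a) Given points $x_1,\dots,x_N$ and a probability vector $p$, there is a point $a$ such that $L(a,y)\le\sum_ip_iL(x_i,y)$ for every $y$.*

*(b) A family of balls has a common point if every subfamily with at most $n+1$ members does.*

*Proof.* Fix a finite nonempty set $F\subset\mathcal{Y}$ and a function $s:F\to\mathbb{R}$. Let $\mu$ maximize $\min L_\mu-\int s\,d\mu$ over probabilities on $F$, with maximum $v$. For $y\in F$ and $0<t\le1$, put $x_t=\mathcal{T}^*((1-t)\mu+t\delta_y)$. Then

$$v\ge(1-t)\Big(L_\mu(x_t)-\int s\,d\mu\Big)+t\big(L(x_t,y)-s(y)\big)\ge(1-t)v+t\big(L(x_t,y)-s(y)\big).$$

So $L(x_t,y)-s(y)\le v$, and letting $t\to0$ gives $L(\mathcal{T}^*\mu,y)-s(y)\le v$. On the other hand, for every $x$,

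$$\max_{y\in F}\big(L(x,y)-s(y)\big)\ge L_\mu(x)-\int s\,d\mu\ge v,$$

and the last inequality is strict unless $x=\mathcal{T}^*\mu$. Thus the left side has minimum $v$ and a unique minimizer, which we call $a_F(s)$. By uniqueness and the compactness of balls, $a_F$ is continuous in $s$.

For $s_p=\sum_ip_iL(x_i,\cdot)$ we have $v\le0$, and hence

$$L(a_F(s_p),y)\le s_p(y)\qquad(y\in F).\tag{4}$$

The balls $\{x:L(x,y)\le s_p(y)\}$, $y\in\mathcal{Y}$, therefore have the finite intersection property. This proves (a).

For (b), compactness and induction reduce us to $N\ge n+2$ balls, any $N-1$ of which meet. Let $F$ be the set of their centers, and choose $x_i$ in all the balls except possibly the $i$-th. By (C), the map $p\mapsto a_F(s_p)$ takes a common value at two probability vectors with disjoint supports. For each $i$, one of the two has $i$-th entry zero. By (4), the common value then lies in the $i$-th ball. □

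We call a point as in (a) an *average* of the $x_i$. For a compact set $U\subset G$ which contains the identity and is closed under inversion, let

$$\Delta(U)=\inf_{x\in\mathcal{Y}}\ \max_{g\in U}L(x,gx).$$

For the distance in a CAT(0) space, Breuillard and Fujiwara [5] show that this quantity grows at least like $\sqrt N$ on the product sets $U^N$. In finite dimension, a power law follows from uniqueness alone.

**Theorem 2.** *If $L$ is symmetric and determinate, then*

$$\Delta(U^3)\ge\frac{2n+2}{2n+1}\,\Delta(U).$$

*Proof.* Fix $x$ and put $D=\max_{g\in U^3}L(x,gx)$. We claim that some point $b$ satisfies

$$L(b,u)\le\frac{n}{n+1}D\quad(u\in Ux),\qquad L(b,y)\le\max_{u\in Ux}L(u,y)\quad(y\in\mathcal{Y}).\tag{5}$$

By Lemma 2(b), it suffices to meet at most $n+1$ of these conditions at a time. Every average of points of $Ux$ meets all conditions of the second kind. If the chosen conditions of the first kind involve $u_1,\dots,u_j$, take their average with equal weights. Its loss against each $u_i$ is at most $\frac{j-1}{j}D$, since $L(u_i,u_i)=0$. This proves the claim.

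For $g\in U$, symmetry and two uses of the second part of (5) give

$$L(b,gb)\le\max_{u,u'\in Ux}L(u,gu')\le D.$$

Let $a$ be an average of $x$ and $b$ with equal weights. Then $ga$ is such an average of $gx$ and $gb$. By symmetry we may use the inequality of Lemma 2(a) in both arguments, obtaining

$$L(a,ga)\le\tfrac14\big[L(x,gx)+L(b,g^{-1}x)+L(b,gx)+L(b,gb)\big]\le\frac{2n+1}{2n+2}D.$$

Maximize over $g$ and take the infimum over $x$. □

## 4 Applications

We now put Theorem 1 into the surrogate cost framework of [9]. Assume that $\mathcal{Y}$ is contractible, and fix a convex pair. Its geodesics give an invariant notion of convex set, and its balls are compact, convex sets which exhaust $\mathcal{Y}$.

Let $\mathcal{S}$ be the convex hull of the functions $L(x,\cdot)$ in $C(\mathcal{Y})$, with the topology of uniform convergence on compact sets. For $s\in\mathcal{S}$, the set

$$J(s)=\{x:L(x,\cdot)\le s\}$$

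is compact and convex, and it is nonempty by Lemma 2. Define $\mathcal{T}s$ to be the point of $J(s)$ which minimizes $\max_{y\in J(s)}L(\cdot,y)$. It is unique by strict convexity, so $\mathcal{T}$ commutes with $G$.

The map $J$ is locally bounded and has closed graph, so it is Borel for the Hausdorff metric. The selected point depends continuously on the compact, convex set, by uniqueness. Hence $\mathcal{T}$ is Borel.

Let $(\Omega,\Sigma,P)$ be a probability space of objects, $\pi:\Omega\to\mathcal{M}$ a transition probability, and $\mathfrak{F}$ the set of measurable maps $\Omega\to\mathcal{S}$. Write $\langle s,\mu\rangle=\int s\,d\mu$.

**Corollary 1.** *Suppose $I=\inf_{f\in\mathfrak{F}}E[\langle f,\pi\rangle]$ is finite. Then for every $f\in\mathfrak{F}$,*

$$E\big[L_\pi(\mathcal{T}f)-L_\pi(\mathcal{T}^*\pi)\big]\le E[\langle f,\pi\rangle]-I.$$

*If $E[\langle f_j,\pi\rangle]\to I$, then $\mathcal{T}f_j\to\mathcal{T}^*\pi$ in probability.*

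*Proof.* The map $\mathcal{T}^*\pi$ is measurable, being the unique minimizer of a function measurable in $\omega$ and continuous in $x$. We have

$$\langle f,\pi\rangle\ge L_\pi(\mathcal{T}f)\ge L_\pi(\mathcal{T}^*\pi),$$

with equality throughout for $f=L(\mathcal{T}^*\pi,\cdot)$. So $I=E[L_\pi(\mathcal{T}^*\pi)]$, and the inequality follows. If its right side tends to zero, every subsequence has a further subsequence along which $L_\pi(\mathcal{T}f_j)\to\min L_\pi$ almost surely. Compactness of sublevel sets and uniqueness then give $\mathcal{T}f_j\to\mathcal{T}^*\pi$ along it. □

For unbounded data, the growth of $L$ decides which distributions have finite expected loss. In the next two sections $K$ is trivial and $d$ is a left invariant Riemannian distance on $G$. We write $f\asymp g$ when $f/g$ lies between two positive constants, and say that $L$ has *order* $p$ if $1+L\asymp(1+d)^p$. This does not depend on the choice of $d$.

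## 5 Regression Analysis in Nilpotent Groups

Let $G$ be a simply connected nilpotent Lie group of step $k\ge1$, with lower central series $\mathfrak{g}=\mathfrak{g}_1\supset\dots\supset\mathfrak{g}_k\neq0$. Choose complements $\mathfrak{g}_j=\mathfrak{v}_j\oplus\mathfrak{g}_{j+1}$, and write $x\in\mathfrak{g}$ as $(x_1,\dots,x_k)$. Guivarc'h's estimate [8] states that

$$1+d(o,\exp x)\asymp\max\big(1,|x_1|,|x_2|^{1/2},\dots,|x_k|^{1/k}\big).\tag{6}$$

Every loss has the form $L(g,h)=\ell(h^{-1}g)$.

**Theorem 3.** *Let $p>0$. The group $G$ has a determinate loss of order $p$ if and only if $p\ge k$. The loss can then be taken smooth and symmetric.*

*Proof.* Suppose $L$ is determinate of order $p$. Take $z\ne o$ in the central subgroup $\exp\mathfrak{g}_k$, and let $a$ be an average of $z$ and $z^{-1}$ with equal weights. Then

$$\ell(ha)\le\tfrac12\big(\ell(hz)+\ell(hz^{-1})\big)\qquad(h\in G).\tag{7}$$

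Since $z$ is central, this can be iterated. If $W_N$ is the position of a simple random walk on $\mathbb{Z}$ after $N$ steps, then (6) gives

$$\ell(a^N)\le E[\ell(z^{W_N})]=O\big(E[(1+|W_N|)^{p/k}]\big)=O(N^{p/(2k)}).$$

If $a\ne o$, however, (6) shows that $1+\ell(a^N)$ is at least a positive multiple of $N^{p/k}$. So $a=o$, and (7) says that $j\mapsto\ell(z^j)$ is convex on $\mathbb{Z}$. Therefore $N\ell(z)\le\ell(z^N)=O(N^{p/k})$, and $p\ge k$.

For the converse, we construct a loss of order $k$ which is strictly convex along the curves $g\exp(t\xi)$, $\xi\ne0$. These curves join any two distinct points and are permuted by left translations, so the loss is determinate. The same holds for $(1+L)^{p/k}-1$ when $p\ge k$. For $k=1$, take $\ell(\exp x)=\sqrt{1+|x|^2}-1$.

Let $k\ge2$. Choose an inner product making the $\mathfrak{v}_j$ orthogonal, and scale it so that $|[x,y]|\le\epsilon|x||y|$, with $\epsilon\le1$ to be fixed. Hebisch and Sikora [10] use a similar passage to small scale to construct homogeneous norms. Below, $c$ and $C$ denote positive constants depending only on $k$.

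The curve $x(t)=\log(g\exp t\xi)$ satisfies

$$x'=\frac{\operatorname{ad}x}{1-e^{-\operatorname{ad}x}}\,\xi.$$

Differentiate this equation and eliminate $\xi$. The result expresses $x''$ as a universal linear combination of iterated brackets, each with two entries $x'$ and all other entries $x$. A bracket of elements of $\mathfrak{v}_{j_1},\mathfrak{v}_{j_2},\dots$ has no component in $\mathfrak{v}_l$ unless $j_1+j_2+\dots\le l$. Hence

$$|x_l''|\le C\epsilon\sum_{i+j\le l}r^{\,l-i-j}|x_i'||x_j'|,\qquad\text{where }r=\max\big(1,\max_{j<k}|x_j|^{1/j}\big).\tag{8}$$

For $u=(x_1,\dots,x_{k-1})$, let $D_mu=(2^{-mj}x_j)_{j<k}$, and put

$$\phi(u)=(1+|u|^{2k})^{1/(2k)}-1,\qquad F(u)=\sqrt{1+|u|^2}-1+\sum_{m\ge0}2^{mk}\phi(D_mu).$$

The function $\phi$ is convex, with positive definite Hessian away from $0$, and

$$\phi(u)\le\min(|u|,|u|^{2k}),\qquad|\nabla\phi(u)|\le\min(1,|u|^{2k-1}).$$

On compact sets the $m$-th term of the series and each of its derivatives are $O(2^{-mk})$, so $F$ is smooth. We have $|D_mu|\le C(r/2^m)^{k-1}$ when $2^m\le r$, and $|D_mu|\le Cr/2^m$ otherwise. Summing geometric series gives

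$$F\le Cr^k,\qquad|\nabla_{x_l}F|\le Cr^{k-l}\quad(l<k).\tag{9}$$

We also have

$$1+F\ge cr^k,\qquad\operatorname{Hess}F(\eta,\eta)\ge c\sum_{j<k}r^{k-2j}|\eta_j|^2.\tag{10}$$

When $r=1$, the first term of $F$ gives (10). When $r>1$, the term with $2^m\le r<2^{m+1}$ does, because then $1\le|D_mu|\le C$.

Now define

$$\ell(\exp x)=F(u)+\sqrt{1+|x_k|^2}-1.$$

This function is even in $x$, so the loss is symmetric. It has order $k$ by (6), (9) and (10). Along $x(t)$, the chain rule and (8)–(10) give

$$\ell''\ge c\sum_{j<k}r^{k-2j}|x_j'|^2+\frac{|x_k'|^2}{(1+|x_k|^2)^{3/2}}-C\epsilon\sum_{i,j<k}r^{k-i-j}|x_i'||x_j'|.$$

By the Cauchy–Schwarz inequality, the last sum is at most $k$ times the first. So $\ell''>0$ when $\epsilon$ is small. □

**Example:** On the Heisenberg group the curves $g\exp(t\xi)$ are straight lines in exponential coordinates, and

$$\ell(\exp x)=|x_1|^2+\sqrt{1+|x_2|^2}-1$$

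defines a determinate loss of order 2. On a group of step three or more, no loss comparable to squared distance is determinate. □

## 6 Regression Analysis in Solvable Groups

Let $\lambda_1,\dots,\lambda_m$ be nonzero linear forms on $\mathbb{R}^k$, with $m\ge1$, and let $G=\mathbb{R}^m\rtimes\mathbb{R}^k$ have the product

$$(z,t)(w,u)=\big((z_i+e^{\lambda_i(t)}w_i)_i,\ t+u\big).$$

For these groups the necessary growth is either at most linear or exponential. Part (a) below is a case of the Azencott–Wilson construction [2], and part (b) rests on Theorem 2.

**Theorem 4.** *(a) If some $t_0$ has $\lambda_i(t_0)>0$ for all $i$, then $G$ has a symmetric determinate loss of every order $p\ge1$.*

*(b) Otherwise, for every symmetric determinate loss there is a $c>0$ such that*

$$\max_{d(x,y)\le r}L(x,y)\ge e^{cr}$$

*for all large $r$. Some symmetric determinate loss satisfies $L\le Ce^{Cd}$ for a constant $C$.*

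*Proof.* In case (a), give the dual of $\mathbb{R}^k$ the inner product $\langle\lambda,\lambda'\rangle=\lambda(t_0)\lambda'(t_0)+\epsilon\,\lambda\cdot\lambda'$, with $\epsilon>0$ so small that all $\langle\lambda_i,\lambda_j\rangle$ are positive. With the corresponding norm on $\mathbb{R}^k$, consider the left invariant metric

$$|dt|^2+\sum_ie^{-2\lambda_i(t)}dz_i^2.$$

The curvature operator of this warped product is block diagonal, with blocks $0$, $-\lambda_i\otimes\lambda_i$ and $-\langle\lambda_i,\lambda_j\rangle$. It is nonpositive, so the Hessian of $d(\cdot,y)^2/2$ is at least the metric. It follows that $\sqrt{1+d^2}$ is strictly convex along geodesics, and so is $(1+d^2)^{p/2}-1$ for $p\ge1$.

In case (b), let $U=[-1,1]^m\subset\mathbb{R}^m$, and let $b_1,\dots,b_m$ be the standard basis. For any $x=(z,t)$ there is an $i$ with $\lambda_i(t)\le0$. Then $g=e^{\lambda_i(t)}b_i$ lies in $U$, and $x^{-1}gx=b_i$. Hence

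$$\Delta(U)\ge\min_iL(o,b_i)>0.$$

With $n=m+k$, Theorem 2 gives

$$\max_{g\in[-3^j,3^j]^m}L(o,g)\ \ge\ \Delta(U^{3^j})\ \ge\ \Big(\frac{2n+2}{2n+1}\Big)^{j}\Delta(U).$$

Since $\lambda_i\ne0$, an element $ab_i$ with $|a|\ge1$ is a conjugate of $\pm b_i$ by an element of $\mathbb{R}^k$ of length $O(\log|a|)$. The cube $[-3^j,3^j]^m$ therefore lies within distance $O(j+1)$ of $o$. This proves the lower bound.

For the upper bound, take the symmetric loss

$$L\big((z,t),(w,u)\big)=|t-u|^2+\sum_ie^{-\lambda_i(t+u)}(z_i-w_i)^2.\tag{11}$$

Any two points are joined by a curve along which $t$ is affine and each $e^{-\lambda_i(t)}z_i'$ is constant. Along it, $A_i=e^{-\lambda_i(t+u)/2}(z_i-w_i)$ satisfies $A_i''=\frac14\lambda_i(t')^2A_i$. So

$$L''\ge2|t'|^2+2\sum_i(A_i')^2>0$$

unless the curve is constant, and $L$ is determinate. Finally, a point within distance $r$ of $o$ is a product of at most $r+1$ elements of the unit ball. It thus has $|t|\le C(r+1)$ and $|z|\le Ce^{Cr}$, which gives the bound on $L$. □

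**Example:** The group Sol has $k=1$, $m=2$ and $\lambda_1(t)=t=-\lambda_2(t)$, so it falls under (b). For a random point $(Z_1,Z_2,T)$, the optimal estimate under (11) has

$$z_1=\frac{E[e^{-T}Z_1]}{E[e^{-T}]},\qquad z_2=\frac{E[e^{T}Z_2]}{E[e^{T}]},$$

and $t$ minimizes a strictly convex function of one variable. Changing the sign of $\lambda_2$ turns the group into hyperbolic space, where a loss of linear growth suffices. □

## 7 Conclusion

A second countable locally compact group has a left invariant loss with unique optimal estimates exactly when it is contractible, and the same is true of its quotients by compact subgroups. The estimates can then be recovered from a convex, invariant set of surrogate costs. We have also found the necessary growth of the loss on nilpotent groups and, for symmetric losses, on the solvable groups of section 6.

Two questions remain open. We do not know whether the loss can always be made symmetric, for instance on $\mathbb{R}^3\rtimes\widetilde{SL}_2(\mathbb{R})$ with the adjoint action. Nor do we know whether the exponential lower bound of Theorem 4 holds without symmetry.
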